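# A Nearly Tight Lower Bound for Randomized Proximal Methods for Convex Programming Problems with Linear Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We count the unconstrained proximal subproblems needed to minimize a closed proper convex function, known only through such subproblems, under $m$ linear inequalities. The proximal term may change at every call. It must be a diagonal quadratic in a fixed positive fraction of the slack variables, and may be any finite strongly convex function of the others. Let $B=\sqrt m\log(1+1/(\epsilon\sqrt m))$. For large $m$ and small relative accuracy $\epsilon\ge e^{-\sqrt m}$, we prove that every randomized method needs $\Omega(B/\log m)$ subproblems in the worst case. Conversely, if the constraint matrix has full rank and a Karush–Kuhn–Tucker point exists, a deterministic infeasible interior proximal method needs only $O(B)$ subproblems with quadratic terms, from any starting point. The hard objective functions are nonpolyhedral, and no lower bound for linear programming is claimed.

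## 1 Introduction

Consider the problem

$$(P)\qquad \min\{f(x)\mid L(x)\ge 0\},\qquad L(x):=b-A^Tx,$$

where $f:\Re^p\to(-\infty,+\infty]$ is closed, proper and convex, and $A$ is a $p\times m$ matrix.

The interior proximal method of Auslender, Teboulle and Ben-Tiba [1] repeatedly minimizes $f$ plus a separable barrier-type function of the slacks $L(x)$. Yamashita, Kanzow, Morimoto and Fukushima [16] shifted the slacks, so that no interior feasible point is required. They left open how to carry out an iteration and how fast the method converges.

These two questions belong together, because a subproblem with $m$ barrier terms can be as hard as (P). The usual remedy is to replace the barrier terms by quadratic models. We therefore ask how many of the resulting subproblems are needed in total.

Two kinds of upper bounds are available. Splitting methods with Halpern's anchoring [5, 12] reach a residual $\epsilon$ in $O(1/\epsilon)$ steps, whatever the dimension. The proximal path-following method of Tran-Dinh, Kyrillidis and Cevher [14] works in the interior of the feasible set and takes $O(\sqrt m\log(m/\epsilon))$ steps. One might hope that a hybrid does much better than both, perhaps by using random weights or by treating a working set of constraints exactly. Randomization deserves attention here: Lee and Sidford [8] used it to reduce the number of linear systems for linear programs of low rank.

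The published lower bounds that we know do not decide the matter. Those of Todd and Ye [13] and of Deza, Nematollahi and Terlaky [3] concern particular families of interior point algorithms. Those of Woodworth and Srebro [15] and of Diakonikolas and Kornowski [4] concern Euclidean proximal maps and matrix-vector products. They do not allow the changing metrics from which interior methods derive their speed.

Put

$$B(r,\epsilon):=r\log\Big(1+\frac1{\epsilon r}\Big).$$

This is of order $1/\epsilon$ for $\epsilon\ge1/r$, and of order $r\log(1/\epsilon)$ for $\epsilon\le 1/r^2$.

Our main result, Theorem 4.1, states that for large $m$ every randomized method needs, in the worst case, a number of subproblems of order at least

$$\min\{m,\ B(\sqrt m/\log m,\epsilon)\}.$$

The method may perform unlimited computation, but it sees $f$ only through the subproblems. Their proximal terms need to be diagonal quadratics in only a fixed fraction of the slacks, say one percent, selected anew at each call. The other slacks may carry arbitrarily steep penalties.

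Theorem 3.2 gives the upper bound $O(B(\sqrt m,\epsilon))$ when $\operatorname{rank}A=p$ and a Karush–Kuhn–Tucker (KKT) point exists. For small $\epsilon\ge e^{-\sqrt m}$, the two bounds differ by a factor $O(\log m)$.

The upper bound is assembled from known tools: anchoring [5, 12], the Chen–Harker–Kanzow–Smale smoothing (see [6]), short-step path following [7], and primal-dual proximal regularization as in [11]. The relation between splitting and interior steps is also studied in [10].

The lower bound borrows decreasing offsets from Nemirovski [9], and the idea of a round wall concealing special directions from Bubeck et al. [2]. Those papers hide dense random directions, which a query almost never meets. The orthant is not rotation invariant, and we hide single coordinates, which queries do meet by accident. Our argument charges these accidents in expectation while keeping the conditional distribution of the instance explicit.

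Section 2 fixes the model. Section 3 presents the algorithm and its rate, Section 4 proves the lower bound, and Section 5 lists what remains open.

Norms are Euclidean unless indicated. We write $\mathbf 1$ for the vector of ones, $e_j$ for the unit vectors, $\circ$ for the componentwise product, and $[\cdot]_+$ for the positive part. Absolute values of vectors are taken componentwise.

## 2 Preliminaries

**Definition 2.1** *Let $\lambda\in(0,1]$. A $\lambda$-subproblem is a problem*

$$\min_x\Big\{f(x)+g(L_E(x))+\frac12\sum_{j\notin E}h_j(L_j(x)-\zeta_j)^2\Big\},\tag{1}$$

*where $E\subset\{1,\dots,m\}$ has at most $(1-\lambda)m$ elements, $g:\Re^E\to\Re$ is strongly convex, $h_j>0$ and $\zeta_j\in\Re$. If $E=\emptyset$, we call it a quadratic subproblem.*

A *method* knows $A$, $b$, the accuracy $\epsilon$ and a starting vector $z^0\in\Re^m$. It chooses subproblems one after another, possibly at random, receives their solutions, and finally returns a point.

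Define

$$G:=\{(L(x),u)\mid x\in\Re^p,\ u\in\Re^m,\ -Au\in\partial f(x)\}.$$

Monotonicity of $\partial f$ gives

$$\langle y-y',u-u'\rangle\ge0\qquad\forall (y,u),(y',u')\in G.\tag{2}$$

We use two assumptions.

(B1) $\operatorname{rank}A=p$.

(B2) There is a KKT pair, that is, $(y^*,u^*)\in G$ with $y^*,u^*\ge0$ and $\langle y^*,u^*\rangle=0$.

No strictly feasible point is assumed. Under (B1), a quadratic subproblem has a unique solution $x$, and

$$(L(x),\ h\circ(\zeta-L(x)))\in G.\tag{3}$$

Let $D$ be the distance from $z^0$ to the closed set of vectors $y^*-u^*$ formed from KKT pairs.

**Definition 2.2** *A point $x$ is an $\epsilon$-solution if there are $\hat u$ with $-A\hat u\in\partial f(x)$, and $y,u\in\Re^m_+$, such that*

$$\|(y,u)-(L(x),\hat u)\|\le\epsilon D,\qquad\langle y,u\rangle\le\epsilon D^2.$$

The lower bound will use only two consequences of this definition: $x\in\operatorname{dom}f$ and $\|[-L(x)]_+\|\le\epsilon D$.

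Let $J(y,u):=(u,y)$.

**Lemma 2.1** *Let $\gamma\in(0,1]$, $\Delta=(\Delta y,\Delta u)$ and $r\in\Re^{2m}$. If $\Delta-J(\gamma\Delta-r)$ is a difference of two points of $G$, then*

$$2\langle\Delta y,\Delta u\rangle\ge\gamma\|\Delta\|^2-\|r\|^2/\gamma.$$

**Proof.** Put $\xi:=\gamma\Delta-r$. By (2), $\langle\Delta-J\xi,J\Delta-\xi\rangle\ge0$. Hence

$$2\langle\Delta y,\Delta u\rangle\ge2\langle\Delta,\xi\rangle-\|\xi\|^2=\gamma\|\Delta\|^2-\|r\|^2/\gamma+(1/\gamma-1)\|\xi\|^2.\qquad\square$$

**Lemma 2.2** *Let $\theta\in(0,1)$. If $\sum_{i=l}^j\nu_i\le\delta(j-l+1)$ for $l\le j\le t$, then $\sum_{i=l}^t\theta^i\nu_i\le\delta\sum_{i=l}^t\theta^i$.*

**Proof.** Summation by parts writes $\sum\theta^i(\nu_i-\delta)$ as a nonnegative combination of the partial sums of $\nu_i-\delta$. □

## 3 Algorithm

As in [16], the algorithm keeps a slack vector $y^k$ in the orthant and allows it to differ from $L(x^k)$. It treats the multiplier in the same way. We write $w^k=(y^k,u^k)$ for this pair, and $\hat w^k=(\hat y^k,\hat u^k)$ for the point (3) produced together with $x^k$.

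**Algorithm**

**Step 1.** Take any $z^0\in\Re^m$. Set $n:=\max\{6,\lceil\sqrt m\rceil\}$, $\sigma^2:=1/(4(n+1))$ and $\alpha:=1/(1000\sqrt m)$.

**Step 2.** For $k=0,\dots,n$, set $\gamma_k:=1/(k+1)$, $\rho_k:=\max_{j\le k}\|z^j-z^0\|$ and

$$\phi^k_i:=\sqrt{(z^k_i)^2+\sigma^2\rho_k^2/m},\qquad w^k:=\tfrac12(\phi^k+z^k,\ \phi^k-z^k).$$

Obtain $x^k$ and $\hat w^k$ from the quadratic subproblem with $h=\mathbf 1$ and $\zeta=\phi^k$. Set

$$z^{k+1}:=z^0+\frac{k+1}{k+3}(\hat y^k-\hat u^k-z^0).$$

If $z^1=z^0$, stop, since $\hat w^0=w^0$ is then a KKT pair.

**Step 3.** Set $s_n:=9\rho_n$ and $\bar w:=w^n-J(w^n-\hat w^n)/\gamma_n$. From now on, let $\mu_k:=\gamma_ks_k^2/(36^2m)$.

**Step 4.** For $k=n,n+1,\dots$, set $\gamma_{k+1}:=(1-\alpha)\gamma_k$ and $s_{k+1}:=\max\{s_k,\|w^k-\bar w\|\}$. Find $w^{k+1}$ and $\hat w^{k+1}\in G$, with the associated $x^{k+1}$, such that

$$w^{k+1}-\hat w^{k+1}=\gamma_{k+1}J(w^{k+1}-\bar w),\tag{4}$$

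$$u^k\circ y^{k+1}+y^k\circ u^{k+1}=\mu_{k+1}\mathbf 1+y^k\circ u^k.\tag{5}$$

In this section we assume (B1), (B2) and $z^1\ne z^0$. We fix a KKT pair $w^*=(y^*,u^*)$ such that $z^*:=y^*-u^*$ satisfies $\|z^*-z^0\|=D$.

**Lemma 3.1** *We have $\rho_{n+1}\le4D$, $\rho_{n+1}\le2\rho_n$, $\|w^n-w^*\|\le3D$, and*

$$\|w^k-\hat w^k\|\le3\sqrt2\,\gamma_k\rho_{k+1}\qquad(0\le k\le n).$$

**Proof.** By (2), $\hat y-\hat u$ is a nonexpansive function of $\hat y+\hat u$ on $G$. Here $\hat y^k+\hat u^k=\phi^k$ and $y^*+u^*=|z^*|$. Moreover, $\phi^k$ is a nonexpansive function of $(z^k,\sigma\rho_k)$. Thus

$$\|\hat y^k-\hat u^k-z^*\|^2\le\|\phi^k-|z^*|\|^2\le\|z^k-z^*\|^2+\sigma^2\rho_k^2.$$

By convexity and induction, $\|z^k-z^*\|^2\le D^2+k\sigma^2\rho_k^2$ for $k\le n+1$. This gives $\rho_{n+1}\le2D+\rho_{n+1}/2$, so $\rho_{n+1}\le 4D$. It also gives

$$\|w^n-w^*\|^2=\tfrac12\big(\|z^n-z^*\|^2+\|\phi^n-|z^*|\|^2\big)\le5D^2.$$

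Put $d^k:=\hat y^k-\hat u^k-z^0$ and $\tau_k:=\|z^{k+1}-z^k\|$. Since $\rho_k-\rho_{k-1}\le\tau_{k-1}$, nonexpansiveness gives $\|d^k-d^{k-1}\|\le\sqrt{1+\sigma^2}\,\tau_{k-1}$. Subtracting consecutive updates yields

$$(k+1)(k+2)\tau_k\le\sqrt{1+\sigma^2}\,k(k+1)\tau_{k-1}+2\rho_{k+1},$$

where the first term on the right is absent for $k=0$. As $(1+\sigma^2)^{n/2}\le2$, we obtain $\tau_k\le4\rho_{k+1}/(k+2)$. With $n\ge6$, this implies $\rho_{n+1}\le2\rho_n$. Finally,

$$\sqrt2\,\|w^k-\hat w^k\|=\|z^0+d^k-z^k\|\le\tau_k+\frac{2}{k+1}\|z^{k+1}-z^0\|\le\frac{6\rho_{k+1}}{k+1}.\qquad\square$$

**Theorem 3.1** *Each iteration of Step 4 is carried out by one quadratic subproblem. For all $k\ge n$,*

$$w^k>0,\qquad\|y^k\circ u^k-\mu_k\mathbf 1\|\le\frac{\mu_k}{10},\qquad\|w^k-\bar w\|\le\Big(1+\frac1{100\sqrt m}\Big)s_k.\tag{6}$$

**Proof.** For $k=n$ we have $y^n\circ u^n=\mu_n\mathbf 1$, and (6) follows from Lemma 3.1. Assume (6) for some $k$. We drop the index $k$ and use primes for $k+1$.

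In coordinate $i$, equation (5) describes a line with direction $(y_i,-u_i)$. Equation (4) maps it bijectively onto a known line

$$\hat u_i'=h_i(\zeta_i-\hat y_i'),\qquad h_i=\frac{u_i+\gamma'y_i}{y_i+\gamma'u_i}>0.$$

By (3), one quadratic subproblem therefore solves (4) and (5).

Let $\Delta:=w'-w$ and $r:=\alpha\gamma(w-\bar w)$. Then $\hat w'-\hat w=\Delta-J(\gamma'\Delta-r)$, and

$$\|r\|^2/\gamma'\le\Big(\frac\alpha{1-\alpha}\Big)^2 36^2m\mu'\le0.0013\mu'.$$

By (6), $\sqrt m\,|\mu'-\mu|\le0.0201\mu$. Put $v:=\sqrt{u/y}\circ\Delta y$ and $\tilde v:=\sqrt{y/u}\circ\Delta u$. Equation (5) gives

$$\|v+\tilde v\|^2\le\frac{\|\mu'\mathbf 1-y\circ u\|^2}{0.9\mu}\le0.017\mu'.$$

Using Lemma 2.1 twice, we get

$$\|\Delta y\circ\Delta u\|\le\tfrac12\|v+\tilde v\|^2-\langle\Delta y,\Delta u\rangle\le\mu'/100,$$

$$\gamma'\|\Delta\|^2\le\tfrac12\|v+\tilde v\|^2+\|r\|^2/\gamma'\le\mu'/100.$$

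Since $y'\circ u'=\mu'\mathbf 1+\Delta y\circ\Delta u$, the second relation in (6) holds at $k+1$. In particular, $y_i'$ and $u_i'$ are nonzero and have the same sign, which is positive by (5). The last relation follows from $\|\Delta\|\le s'/(360\sqrt m)$. □

**Theorem 3.2** *Under (B1) and (B2), every iterate $x^k$ is a $90\gamma_k$-solution. For every $\epsilon\in(0,1]$, the algorithm therefore finds an $\epsilon$-solution with $O(B(\sqrt m,\epsilon))$ quadratic subproblems. The implied constant is absolute.*

**Proof.** For $k\le n$, use Lemma 3.1 and $\langle y^k,u^k\rangle=\sigma^2\rho_k^2/4\le\gamma_kD^2$.

Let $k\ge n$. Lemma 3.1 gives $s_n\le36D$ and $\|\bar w-w^*\|\le39D$. Apply Lemma 2.1 with $\Delta=w^k-w^*$ and $r=\gamma_k(\bar w-w^*)$. Since

$$\langle y^k-y^*,u^k-u^*\rangle\le\langle y^k,u^k\rangle\le2m\mu_k,$$

we obtain $\|w^k-w^*\|\le39D+s_k/18$. Hence $\|w^k-\bar w\|\le78D+s_k/18$. By induction, both $s_k$ and $\|w^k-\bar w\|$ are at most $90D$. Thus $\|w^k-\hat w^k\|\le90\gamma_kD$ and $\langle y^k,u^k\rangle\le13\gamma_kD^2$.

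The count follows from $\gamma_k=1/(k+1)$ for $k\le n$ and $\gamma_k=(1-\alpha)^{k-n}/(n+1)$ afterwards. □

**Remark 3.1** The proofs use only (2) and the solvability of the subproblems. Both remain valid when $\partial f$ is replaced by a maximal monotone operator. Theorem 3.2 thus extends to variational inequalities over polyhedra under (B1) and (B2).

## 4 Lower Complexity Bound

We take $p=m$, $A=-I$, $b=0$ and $z^0=0$, so that the constraint is $x\ge0$. The function $f$ will be the indicator function of a compact convex set $K$. This set is the convex hull of a chain of pieces, and only the last piece meets the orthant. We show that a subproblem advances along the chain by a bounded number of pieces on average.

Fix $\lambda\in(0,1]$ and an integer $T$ with $1\le T\le\lambda m/100$. Put

$$\eta:=\frac{100}{\sqrt{\lambda m}},\qquad\delta:=9\eta\log m,\qquad\theta:=1-10\delta.$$

We assume $m\ge m_0(\lambda)$, where $m_0(\lambda)\ge100$ is chosen so that

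$$\theta\ge\tfrac12,\qquad\lfloor\lambda m/4\rfloor-0.031\lambda m\ge\lambda m/5+1.\tag{7}$$

An instance is specified by $3T$ distinct indices $a_l,b_l,c_l\in\{1,\dots,m\}$, $1\le l\le T$. We call $(a_l,b_l,c_l)$ *level* $l$. Let $I_t$ be the set of indices that do not occur in levels $1,\dots,t$. For a vector $v$, let $v_{(t)}$ agree with $v$ on $I_t$ and vanish elsewhere. Define

$$|v|_l:=|v_{a_l}|+|v_{b_l}|+|v_{c_l}|,$$

$$\psi_l(v):=[-v_{a_l}-\delta]_++[v_{b_l}-2\delta]_++[v_{c_l}-2\delta]_+.$$

Note that $\psi_l(v)\le|v|_l$. Put $q_l:=3\sum_{i<l}\theta^ie_{a_i}$ for $1\le l\le T+1$. For $1\le l\le t\le T$, let

$$S_l:=\{\sigma e_{a_l}-\tau e_{b_l}-(1-\tau)e_{c_l}\mid\sigma\in[1,3],\ \tau\in[0,1]\},$$

$$V_l^t:=\Big\{v\ \Big|\ \|v\|\le1,\ v=v_{(l-1)},\ \sum_{i=l}^j\psi_i(v)\le\delta(j-l+1)\ \ (l\le j\le t)\Big\},$$

$$Q_l^t:=q_l+\theta^l(S_l+V_l^t).$$

These sets are compact and convex. Finally, set

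$$K_t:=\operatorname{conv}\bigcup_{l\le t}Q_l^t,\qquad K:=\operatorname{conv}(K_T\cup\{q_{T+1}\}).$$

The set $K_t$ depends only on the first $t$ levels, and will serve as a substitute for $K$. We first check that it stays away from the orthant.

**Lemma 4.1** *The instance satisfies (B1) and (B2), and $K\cap\Re^m_+=\{q_{T+1}\}$. For all $t\le T$ and $x\in K_t$,*

$$\|[-x]_+\|>\frac{4\delta}{e^{40\delta T}-1}\,D.$$

**Proof.** Let $\pi:=\sum_{i\le t}\theta^i(e_{b_i}+e_{c_i})\ge0$, and let $l\le t$. Then $\langle\pi,q_l\rangle=0$, and $\langle\pi,s\rangle=-\theta^l$ for $s\in S_l$. For $v\in V_l^t$, Lemma 2.2 gives

$$\langle\pi,v\rangle\le\sum_{i=l}^t\theta^i(4\delta+\psi_i(v))\le\frac{5\delta\theta^l}{1-\theta}=\frac{\theta^l}2.$$

Hence $\langle\pi,x\rangle\le-\theta^{2T}/2$ on $K_t$.

Taking $t=T$ and noting $\langle\pi,q_{T+1}\rangle=0$, we see that $q_{T+1}$ is the only nonnegative point of $K$. It admits the multiplier $0$. Therefore $D=3\sqrt\Sigma$, where $\Sigma:=\sum_{i\le T}\theta^{2i}$. Since $\|\pi\|\le\sqrt{2\Sigma}$,

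$$\frac{\|[-x]_+\|}D\ge\frac{\theta^{2T}}{6\sqrt2\,\Sigma}>\frac1{10\sum_{i=0}^{T-1}\theta^{-2i}}.$$

As $\theta^{-2}\le e^{40\delta}$, the last sum is at most $(e^{40\delta T}-1)/(40\delta)$. □

Fix a $\lambda$-subproblem, and let $\Phi$ be its proximal term, that is, the objective in (1) without $f$. This is a finite strongly convex function. Its *$t$-answer* is the pair $(x,u)$ defined as follows: $x$ minimizes $\Phi$ over $K_t$, and $u$ is the least-norm element of $-\partial\Phi(x)$ that is normal to $K_t$ at $x$. In particular,

$$\zeta_j=x_j+u_j/h_j\qquad(j\notin E).\tag{8}$$

We can write

$$x=\sum_{l\le t}\nu_l\big(q_l+\theta^l(s^l+v^l)\big),\qquad s^l\in S_l,\quad v^l\in V_l^t,\tag{9}$$

with $\nu_l\ge0$ and $\sum\nu_l=1$. We call the answer *closed* if

$$\min\{u_{b_t},u_{c_t}\}-2[-u_{a_t}]_+\le\delta\|u_{(t)}\|.\tag{10}$$

Its *test vector* is

$$\omega:=\frac{|x_{(t)}|}{\|x_{(t)}\|}+\frac{|u_{(t)}|}{\|u_{(t)}\|},$$

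where a term with zero denominator is omitted. Thus $\|\omega\|\le2$.

The next lemma tells us when the substitute gives the true solution.

**Lemma 4.2** *Suppose that the $t$-answer $(x,u)$ is closed and that*

$$\sum_{i=t+1}^{t+d}|\omega|_i\le\delta d\qquad(1\le d\le T-t).\tag{11}$$

*Then $x$ minimizes $\Phi$ over $K$.*

**Proof.** We show that $x\in K$ and that $u$ is normal to $K$ at $x$.

In (9) we have $x_{(t)}=\sum\nu_l\theta^lv^l_{(t)}$. Replace each $v^l_{(t)}$ by its orthogonal projection onto the span of $x_{(t)}$. This preserves (9), and now $|v^l_j|\le\omega_j$ for $j\in I_t$. By (11), $v^l\in V_l^T$. Hence $x\in K$.

For $l\le t$ we have $Q_l^T\subset K_t$, so $\langle u,\cdot\rangle\le\langle u,x\rangle$ on $Q_l^T$. Put $P:=\|u_{(t)}\|$. The set $V_t^t$ contains every unit vector supported on $I_t$. Maximizing $\langle u,\cdot\rangle$ over $Q_t^t$ and using (10), we get

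$$\begin{aligned}\langle u,x\rangle&\ge\langle u,q_t\rangle+\theta^t\big(3u_{a_t}+2[-u_{a_t}]_+-\min\{u_{b_t},u_{c_t}\}+P\big)\\&\ge\langle u,q_{t+1}\rangle+\theta^t(1-\delta)P.\end{aligned}\tag{12}$$

For $t\le l\le T$, inequality (11) and Lemma 2.2 give

$$3\sum_{i=t+1}^l\theta^i|u|_i\le3\delta P\sum_{i=t+1}^l\theta^i\le0.3(\theta^t-\theta^l)P.$$

If $l>t$ and $x'\in Q_l^T$, it follows that

$$\langle u,x'-q_{t+1}\rangle\le0.3(\theta^t-\theta^l)P+\theta^lP\le\theta^t(1-7\delta)P.$$

Similarly, $\langle u,q_{T+1}-q_{t+1}\rangle\le0.3\theta^tP$. Comparison with (12) completes the proof. □

The $t$-answer depends on level $t$ in a way over which the method has considerable control. Nevertheless, a fixed proportion of the choices of that level forces (10).

**Lemma 4.3** *For every $\lambda$-subproblem there are disjoint index sets $\mathcal L$ and $\mathcal H$, depending only on the subproblem and each of size at least $\lfloor\lambda m/4\rfloor$, with the following property. For any $t$, the $t$-answer is closed whenever*

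$$b_t\in\mathcal L,\qquad a_t,c_t\in\mathcal H,\qquad h_{a_t}\ge h_{c_t}.\tag{13}$$

**Proof.** Split the indices outside $E$ into two halves according to $h_j$. Choose $\kappa>0$ with $h_j\le\kappa$ on the first half and $h_j\ge\kappa$ on the second. Split the first half according to $h_j|\zeta_j|$ into a lower half $\mathcal L$ and an upper half $\mathcal L'$. Split the second half according to $|\zeta_j|$ into a lower half $\mathcal H$ and an upper half $\mathcal H'$.

Assume (13). Write $a,b,c$ for $a_t,b_t,c_t$, and put

$$R:=\|x_{(t)}\|,\qquad P:=\|u_{(t)}\|,\qquad\beta:=\sqrt{5/(\lambda m)}.$$

Note that $4\beta\le\delta/2$. By (8), we have $|\zeta_j|\le|x_j|+|u_j|/\kappa$ on $\mathcal H'$, and $h_j|\zeta_j|\le\kappa|x_j|+|u_j|$ on $\mathcal L'$. By (7), each of these two sets has at least $\lambda m/5$ elements in $I_t$. Taking Euclidean norms over those elements gives

$$\max\{|\zeta_a|,|\zeta_c|\}\le\beta(R+P/\kappa),\qquad h_b|\zeta_b|\le\beta(\kappa R+P).\tag{14}$$

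Suppose that (10) fails, and let $U:=\min\{u_b,u_c\}$. Then $U>\delta P$ and $u_a>-U/2$. Fix $j\in\{b,c\}$, so that $u_a+u_j>\delta P/2$. We claim that

$$x_a+x_j\ge\delta R/2.\tag{15}$$

Take $l$ with $\nu_l>0$ in (9). The vector $v=v^l$ maximizes $\langle u,\cdot\rangle$ over $V_l^t$. Suppose that $v_a+v_j<\delta\|v_{(t)}\|/2$, and consider the direction

$$\xi:=e_a+e_j-\frac\delta2\,\frac{v_{(t)}}{\|v_{(t)}\|},$$

omitting the last term if $v_{(t)}=0$. Since $\langle v,\xi\rangle<0$, a small step along $\xi$ decreases the norm. Since $v_a+v_j<\delta$, either $v_j<2\delta$ or $v_a<-\delta$. In both cases a small step does not increase $\psi_t$. The other constraints of $V_l^t$ are unaffected. But $\langle u,\xi\rangle\ge u_a+u_j-\delta P/2>0$, which contradicts maximality.

Thus $v^l_a+v^l_j\ge\delta\|v^l_{(t)}\|/2$. The vectors $q_l$ and $s^l$ contribute nonnegatively to $x_a+x_j$. Summing in (9) proves (15).

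Since $h_a\ge h_j$, relations (8) and (15) imply

$$\zeta_a+\zeta_j\ge\frac{\delta R}2+\frac U{2h_j}>\frac\delta2\Big(R+\frac P{h_j}\Big)\qquad(j=b,c).\tag{16}$$

If $P\le\kappa R$, then (14) gives $\zeta_a+\zeta_c\le4\beta R$, contradicting (16) for $j=c$. If $P>\kappa R$, then (14) and $h_b\le\kappa$ give $h_b(\zeta_a+\zeta_b)\le4\beta P$, contradicting (16) for $j=b$. □

We now draw the $3T$ indices uniformly among all choices of distinct indices. A single test vector can violate (11) with a probability too large for a union bound over all calls. The next proof deals with this by disclosing additional levels whenever an individual entry is too large.

**Lemma 4.4** *Suppose that a deterministic method poses at most $\lambda^3T/10^4$ $\lambda$-subproblems. With probability at least $4/5$, each solution it receives lies in $K_t$ for some $t\le T$.*

**Proof.** We simulate the run while disclosing levels gradually. Let $t$ be the number of disclosed levels, initially $0$. For each undisclosed level $i$ we keep a set $F_i$ of forbidden indices, initially empty. To answer a subproblem, we repeat the following *attempt* until it succeeds. We abort if an attempt is required when $t=T$.

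(a) Increase $t$ by one, disclose level $t$, and compute the $t$-answer $(x,u)$. If it is not closed, the attempt fails and ends.

(b) Otherwise, let $\omega$ be its test vector. For every $i>t$, add the set $\{j\mid\omega_j>\eta(i-t)\}$ to $F_i$. Call level $i$ *hit* if it contains an index of this set.

(c) If no level is hit, the attempt succeeds and we return $x$. Otherwise it fails. In that case we disclose all levels up to the last one hit, and update $t$.

*The conditional distribution.* Consider the moment between two attempts, or just after (a). The instances consistent with the history are exactly those that agree with the disclosed levels and in which each undisclosed level $i$ avoids $F_i$. The conditional distribution is uniform on these instances.

Part (b) is executed at most once for each value of $t$, and $\|\omega\|\le2$. Hence

$$|F_i|\le\sum_{d\ge1}\frac4{\eta^2d^2}<0.001\lambda m.$$

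Now condition also on all levels other than $i$. Level $i$ is then a uniform triple of distinct elements of a set that omits at most $3T+|F_i|\le0.031\lambda m$ indices. This has two consequences.

(i) By (7), the level disclosed in (a) satisfies (13) with conditional probability at least $\frac12(\lambda/5)^3=\lambda^3/250$.

(ii) Each index of an undisclosed level takes any given value with probability at most $2/m$. This holds conditionally on the history and on any collection of other levels.

*The number of disclosed levels.* By (ii), the conditional expected number of levels disclosed in (c) is at most

$$\sum_{d\ge1}d\cdot\frac6m\,\big|\{j\mid\omega_j>\eta d\}\big|=\frac6m\sum_j\ \sum_{1\le d<\omega_j/\eta}d\le\frac{6\|\omega\|^2}{m\eta^2}\le\frac12.$$

In particular, a hit has conditional probability at most $1/2$. By (i) and Lemma 4.3, each attempt succeeds with conditional probability at least $\lambda^3/500$. It discloses at most two levels in conditional expectation.

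The expected total number of disclosed levels is therefore at most

$$2\cdot\frac{500}{\lambda^3}\cdot\frac{\lambda^3T}{10^4}=\frac T{10}.$$

By Markov's inequality, we abort with probability at most $1/10$.

*The correctness of the answers.* Condition on the history just after a successful attempt, and fix $d$ with $1\le d\le T-t$. For $t<i\le t+d$ we have $|\omega|_i\le3\eta d$, because no level was hit. By (ii), the expectation of $|\omega|_i$, given also the preceding levels, is at most

$$6\|\omega\|_1/m\le12/\sqrt m\le\eta.$$

Using $e^s\le1+2s$ on $[0,1]$, we obtain

$$\mathbb E\exp\Big(\frac1{3\eta d}\sum_{i=t+1}^{t+d}|\omega|_i\Big)\le\Big(1+\frac2{3d}\Big)^d\le e.$$

Thus (11) fails for this $d$ with conditional probability at most $e^{1-\delta/(3\eta)}=e/m^3$. There are at most $T$ values of $d$ and at most $T$ successful attempts. The probability of any such failure is at most $e/m\le1/10$.

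With probability at least $4/5$, we neither abort nor violate (11) at a successful attempt. By Lemma 4.2, every returned point is then the true solution of its subproblem. By induction on the calls, the simulated run coincides with the actual run. □

We can now prove the main result.

**Theorem 4.1** *For every $\lambda\in(0,1]$ there are $c_\lambda>0$ and $m_0(\lambda)$ with the following property. Let $m\ge m_0(\lambda)$ and $\epsilon\in(0,1]$. Consider a randomized method that accesses $f$ only through at most $N$ $\lambda$-subproblems, where*

$$N\le c_\lambda\min\Big\{m,\ \frac{\sqrt m}{\log m}\log\Big(1+\frac{\log m}{\epsilon\sqrt m}\Big)\Big\}-2.$$

*Then there is an instance of (P) with $p=m$, satisfying (B1) and (B2), on which the method started at $z^0=0$ fails to return an $\epsilon$-solution with probability at least $4/5$. Its constraint is $x\ge0$, and its objective is the indicator function of a compact convex set.*

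**Proof.** Take

$$T:=\Big\lfloor\min\Big\{\frac{\lambda m}{100},\ \frac1{40\delta}\log\Big(1+\frac{4\delta}\epsilon\Big)\Big\}\Big\rfloor.$$

Since $\delta=900\log m/\sqrt{\lambda m}$, a sufficiently small $c_\lambda$ ensures that $N+1\le\lambda^3T/10^4$.

Fix the random choices of the method. After it returns a point $\hat x$, append the quadratic subproblem with $h=\mathbf 1$ and $\zeta=\hat x$. Its solution is the projection of $\hat x$ onto $K$. By Lemma 4.4, this projection lies in some $K_t$ for at least $4/5$ of the instances.

For such an instance, either $\hat x\notin K=\operatorname{dom}f$, or $\hat x\in K_t$. In the second case, Lemma 4.1 and the choice of $T$ give $\|[-\hat x]_+\|>\epsilon D$. In neither case is $\hat x$ an $\epsilon$-solution.

There are finitely many instances. Averaging over the random choices of the method gives one on which the failure probability is at least $4/5$. □

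**Corollary 4.1** *Fix $\lambda\in(0,1]$, and let $m\ge m_0(\lambda)$ and $e^{-\sqrt m}\le\epsilon\le1$. Let $N^*$ be the least number of $\lambda$-subproblems with which some randomized method finds an $\epsilon$-solution, with probability at least $1/2$, of every instance with $m$ constraints satisfying (B1) and (B2). Then, for an absolute constant $C$,*

$$\frac{c_\lambda}{\log m}\,B(\sqrt m,\epsilon)-2\le N^*\le C\,B(\sqrt m,\epsilon).$$

**Proof.** In this range,

$$B(\sqrt m,\epsilon)/\log m\le B(\sqrt m/\log m,\epsilon)\le B(\sqrt m,\epsilon)\le m.$$

Apply Theorems 3.2 and 4.1. □

## 5 Conclusion

For $\epsilon\ge e^{-\sqrt m}$ and under (B1) and (B2), we have determined, up to a factor $O(\log m)$, how many unconstrained proximal subproblems are needed for (P). A deterministic infeasible interior proximal method with diagonal quadratic terms attains the upper bound. In the worst case, randomization and arbitrary finite strongly convex proximal terms on all but a fixed fraction of the slacks can together save at most that logarithmic factor.

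We do not know whether the factor $\log m$ can be removed. Nor do we know whether the lower bound survives when the quadratic term may be a full matrix in all the slacks, since Lemma 4.3 relies on (8). Finally, our hard sets are nonpolyhedral and are accessed only through (1), so Theorem 4.1 does not bound the number of linear systems needed for linear programming.
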